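\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}

\title{A short consistency proof for Bayes factor based high dimensional
MANOVA using random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections make it possible to compare several mean vectors whose
dimension exceeds the total sample size. Zoh and Xie built Bayes factors on
this idea and described their limits under the null and alternative
hypotheses. The hard case is the one in which the projection dimension and
the prior scale are defined implicitly, by minimizing a quantile of the $F$
distribution. We give a short, self-contained proof of their theorem. One
tangent line inequality for the Beta distribution replaces the asymptotic
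analysis of the minimizer, and the rest follows from Chebyshev's inequality.
No normal approximation is used. The same argument identifies the exact
signal strength at which the pooled Bayes factor diverges in this case, and
the exact range of admissible significance levels.
\end{abstract}

\section{Introduction}\label{sec:intro}

The classical comparison of two multivariate normal means rests on
Hotelling's statistic
\[
T^2=\frac{n_1n_2}{n_1+n_2}\,(\bar X_1-\bar X_2)\T S^{-1}(\bar X_1-\bar X_2),
\]
which is undefined once the dimension $p$ is so large that the pooled
covariance matrix $S$ is singular. One remedy drops $S^{-1}$ \cite{BS}, and
another regularizes it \cite{CPPW}. A third projects the data onto a random
subspace of smaller dimension $m$. Lopes, Jacob and Wainwright \cite{LJW}
take $m$ to be about half the sample size. Srivastava, Li and Ruppert
\cite{SLR} take the $m$ with the smallest critical value, and Zoh, Sarkar,
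Carroll and Mallick \cite{ZSCM} give a Bayesian version of the test.

Zoh and Xie \cite{ZX} carry the Bayesian test over to $G\ge2$ groups with
means $\mu_1,\dots,\mu_G$, that is, to
\[
H_0:\ \delta_{lk}=0\text{ for all }(l,k)\in\cP
\qquad\text{versus}\qquad
H_1:\ \delta_{lk}\ne0\text{ for some }(l,k)\in\cP,
\]
where $\delta_{lk}=\mu_l-\mu_k$ and $\cP=\{(l,k):1\le l<k\le G\}$. Their main
result, \cite[Theorem 1]{ZX}, is the consistency of the resulting Bayes
factor. Its proof, modelled on \cite{ZSCM}, is the only one we know. The
difficult step concerns the dimension $m_n$ that minimizes an $F$ quantile at
total sample size $n$. They argue that $m_n$ and $n-m_n$ diverge, using
subsequences, the Berry--Esseen bound, the central limit theorem and
convergence of quantiles. They then replace the quantile by a normal
approximation and appeal to \cite{ZSCM} for the limit $m_n/n\to1/2$.

Our goal is to remove this analysis. We bound \emph{every} admissible quantile
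from below, see \eqref{eq:lower}, and compare the minimum with a single
competitor. This gives the orders of $m_n$, $n-m_n$ and the prior scale in one
line, and the limit of $m_n/n$ is never needed. The null and the alternative
are then read off from one expansion, \eqref{eq:main}. The only substantial
result we quote is the exact law of $T^2$.

We retain three elementary steps of \cite{ZX}: the passage to a Beta variable,
the linearization of the logarithm, and the eigenvalue bound on the
noncentrality. The idea behind \eqref{eq:lower} is the classical fact that a
log-concave variable exceeds its mean with probability at least $1/e$. It goes
back to convex geometry \cite{Gr} and to work on monotone hazard rates and
convex transformations \cite{BMP,vZ}. See \cite{AOW} for Beta laws and
\cite{LV,Pi} for quantitative bounds on general log-concave laws. We prove the
form we need from scratch, and our contribution is its application to this
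problem.

Section~\ref{sec:test} recalls the tests. Section~\ref{sec:theory} contains
the theorems and their proofs, and Section~\ref{sec:conclusion} concludes.

\section{Bayes factor-based tests}\label{sec:test}

We observe $X_{rg}=\mu_g+\epsilon_{rg}$ for $1\le r\le n_g$ and $1\le g\le G$.
The errors are independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ positive
definite. Write $n=\sum_g n_g$ and $n_{0,lk}=(1/n_l+1/n_k)^{-1}$. The
projection $\Phi\in\mathbb R^{p\times m}$ satisfies $\Phi\T\Phi=I_m$. The means
and $\Phi$ may be fixed or random, provided they are jointly independent of
the errors. The prior under the alternative is
$\delta_{lk}\sim N_p(0,\Sigma/\tau_{lk})$, independently of $\Phi$. Put
\[
\eta_{lk}=\frac{n_{0,lk}}{\tau_{lk}},\qquad
\lambda_{lk}=n_{0,lk}\,\delta_{lk}\T\Phi(\Phi\T\Sigma\Phi)^{-1}\Phi\T\delta_{lk}.
\]
The constructions in this section are those of \cite{ZX}.

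\subsection{Bayes factor based on the pooled covariance matrix ($BF^{PL}$)}

Let $\bar X_g$ be the sample mean of group $g$, and let $S$ be the sample
covariance matrix pooled over all groups. Set $d=n-m-G+1$ and $\nu=m+d$. For
each pair define
\[
f_{lk}=\frac{d\,n_{0,lk}}{(n-G)m}\,
(\bar X_l-\bar X_k)\T\Phi(\Phi\T S\Phi)^{-1}\Phi\T(\bar X_l-\bar X_k)
\]
and
\begin{equation}\label{eq:BF}
BF^{PL}_{lk}=(1+\eta_{lk})^{-m/2}
\left[\frac{1+mf_{lk}/\{(1+\eta_{lk})d\}}{1+mf_{lk}/d}\right]^{-(n-1)/2}.
\end{equation}
The test uses $BF^{PL}_{ij}$, where $(i,j)$ always denotes a pair with the
largest $f_{lk}$.

The law of Hotelling's statistic \cite[Theorem 5.2.2]{An} is as follows. Let
$Z\sim N_m(\xi,\Omega)$, and let $W$ be an independent Wishart matrix with
positive definite scale $\Omega$ and $s\ge m$ degrees of freedom. Then
$Z\T W^{-1}Z$ is distributed as the ratio of independent
$\chi^2_m(\xi\T\Omega^{-1}\xi)$ and $\chi^2_{s-m+1}$ variables. Take
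$Z=\sqrt{n_{0,lk}}\,\Phi\T(\bar X_l-\bar X_k)$ and $W=(n-G)\Phi\T S\Phi$.
Conditionally on $\Phi$ and the means, we get
\begin{equation}\label{eq:law}
mf_{lk}/d\ \sim\ A/B,\qquad
A\sim\chi^2_m(\lambda_{lk})\text{ and }B\sim\chi^2_d\text{ independent}.
\end{equation}

\subsection{Bayes factor based on paired covariance matrices ($BF^{PR}$)}

Here $f_{lk}$ and $BF^{PR}_{lk}$ are given by the same formulas, applied to
groups $l$ and $k$ alone. Thus $n$ becomes $n_l+n_k$, $G$ becomes $2$, and $d$
becomes $d_{lk}=n_l+n_k-m-1$. The test again uses a pair $(i,j)$ with the
largest $f_{lk}$.

\subsection{Choices of $m$ and $\tau_{lk}$}\label{sec:choice}

Fix a level $\alpha\in(0,1)$ and let $\beta=1-(1-\alpha)^{1/|\cP|}$, so that
$0<\beta\le\alpha$. Define $q(m,d)$ by $\Pr\{F_{m,d}>q(m,d)\}=\beta$. For the
pooled Bayes factor the prescription is\footnote{The display defining $m$ in
\cite[Section 2.4]{ZX} has $\arg\max$ in the pooled case. This is a misprint:
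both the derivation and the proof there use the minimizer.}
\begin{equation}\label{eq:choice}
m_n\in\operatorname*{arg\,min}_{1<m<n-G}q(m,\nu-m),\qquad
\eta_n=q(m_n,d_n)-1,\qquad \tau_{lk}=n_{0,lk}/\eta_n,
\end{equation}
where $d_n=\nu-m_n$. Thus $\eta_{lk}=\eta_n$ for every pair. The range
$1<m<n-G$ says exactly that $m\ge2$ and $d\ge2$. That $\eta_n>0$ will be part
of the proof.

For the paired Bayes factor, let $m_{lk}$ minimize $q(m,n_l+n_k-m-1)$ over
$1<m<n_l+n_k-2$. One takes $m=m_n=\min_{\cP}m_{lk}$,
$\eta_n=\min_{\cP}q(m_n,d_{lk})-1$ and $\tau_{lk}=n_{0,lk}/\eta_n$.

\section{Theoretical justifications}\label{sec:theory}

We work under the standing conditions of \cite{ZX}.
\begin{description}
\item[Assumption 1] $n_g/n\to\theta_g\in(0,1)$ for each $g$.
\item[Assumption 2] $G$ is fixed and $n\to\infty$.
\end{description}
The quantities $p$, $\Sigma$, $\Phi$ and $\mu_g$ may depend on $n$. Any
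$p\ge m$ is allowed, in particular $p\gg n$. Limits of random variables are in
probability, and $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between
two positive constants. Note that $n_{0,lk}\asymp\nu\asymp n$.

As in the proof in \cite{ZX}, ``under $H_1$'' in the first part below means
that some $\delta_{lk}$ is drawn from its prior. The more general condition
stated there also covers a fixed alternative, with $p$, $\Sigma$, $\Phi$ and
$\delta_{lk}$ independent of $n$ and $\Phi\T\delta_{lk}\ne0$, because
$\lambda_{lk}$ is then a positive multiple of $n_{0,lk}$. (If all the
$\Phi\T\delta_{lk}$ vanish, the statistics have their null law.)

\subsection{Consistency of $BF^{PL}$}

The following is \cite[Theorem 1]{ZX}. The two sentences beginning with
``More generally'' are additions.

\begin{theorem}\label{thm:PL}
Consider the model of Section~\ref{sec:test} under Assumptions 1 and 2.
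\begin{enumerate}
\item Let $m$ and the $\tau_{lk}>0$ be fixed. Then
$\log BF^{PL}_{ij}\to-\infty$ under $H_0$, and $\log BF^{PL}_{ij}\to\infty$
under $H_1$. More generally, the latter holds whenever
$\lambda_{lk}/\log n\to\infty$ for some pair.
\item Let $m$ and the $\tau_{lk}$ be given by \eqref{eq:choice}, with
$\alpha<1/4$.
\begin{enumerate}
\item Under $H_0$, $\log BF^{PL}_{ij}=O_p(1)$.
\item If $\|\Phi\T\delta_{lk}\|_2\to\infty$ for some pair and
$\|\Sigma\|_2=O(1)$, then
$\log BF^{PL}_{ij}\ge\log BF^{PL}_{lk}\to\infty$. More generally, this holds
whenever $\lambda_{lk}/\sqrt n\to\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $U_{lk}=mf_{lk}/(mf_{lk}+d)$ and $w_{lk}=\eta_{lk}/(1+\eta_{lk})$. Then
$U_{ij}=\max_{\cP}U_{lk}$, and \eqref{eq:BF} reads
\begin{equation}\label{eq:log}
2\log BF^{PL}_{lk}=m\log(1-w_{lk})-(n-1)\log(1-w_{lk}U_{lk}).
\end{equation}
By \eqref{eq:law}, $U_{lk}$ has the conditional law of $A/(A+B)$. Here $A$ and
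$A+B$ are noncentral chi-squared variables with means $m+\lambda_{lk}$ and
$\nu+\lambda_{lk}$. Such a variable with mean $M$ has variance at most $4M$,
so it equals $M\{1+O_p(M^{-1/2})\}$ by Chebyshev's inequality. Since
$\nu\ge m$ and $\nu\to\infty$, division gives
\begin{equation}\label{eq:U}
U_{lk}=\frac{m+\lambda_{lk}+O_p(\sqrt{m+\lambda_{lk}})}{\nu+\lambda_{lk}}.
\end{equation}
This is uniform in $m$ and $\lambda_{lk}$, so it also holds unconditionally.

\medskip\noindent\textbf{Part (1).}
Every $\eta_{lk}\asymp n$. Hence, whichever pair is selected,
$m\log(1-w_{ij})=-m\log n+O(1)$, and $w_{ij}\ge1/2$ for large $n$. Under
$H_0$, \eqref{eq:U} gives $U_{ij}=O_p(1/n)$, so
\[
2\log BF^{PL}_{ij}=-m\log n+O_p(1)\to-\infty.
\]
Under $H_1$ some $\lambda_{lk}$ has the law of $\eta_{lk}\chi^2_m$, so it
suffices to treat the case $\lambda_{lk}/\log n\to\infty$. Then \eqref{eq:U}
gives $\nu U_{lk}\ge\{1/2+o_p(1)\}\min(\nu,\lambda_{lk})$, whence
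$nU_{lk}/\log n\to\infty$. As $-\log(1-x)\ge x$,
\[
2\log BF^{PL}_{ij}\ge(n-1)U_{lk}/2-m\log n+O(1)\to\infty.
\]

\medskip\noindent\textbf{Part (2).}
Since $\beta<1/4<1/e$, the constant $c=\beta\{\log(1/\beta)-1\}$ is positive.
We first show that
\begin{equation}\label{eq:lower}
q(m,d)-1\ge\frac{c}{\sqrt{\min(m,d)}}\qquad\text{for all }m,d\ge2.
\end{equation}
Let $V=mF_{m,d}/(mF_{m,d}+d)\sim\mathrm{Beta}(m/2,d/2)$. Denote its mean by
$v_0=m/\nu$, its upper $\beta$ quantile by $v$, and its tail by
$R(x)=\Pr(V>x)$. Its density $h(x)\propto x^{m/2-1}(1-x)^{d/2-1}$, taken to be
zero outside $(0,1)$, is log-concave. Therefore
$R(x)/h(x)=\int_0^\infty\{h(x+t)/h(x)\}\,dt$ is nonincreasing on $(0,1)$, which
means that $\log R$ is concave there. Bounding $\log R$ by its tangent at $v$,
and using that $R(V)$ is uniform on $(0,1)$, we find
\[
-1=\E\log R(V)\le\log\beta+\frac{h(v)}{\beta}(v-v_0),
\qquad\text{that is,}\qquad (v-v_0)h(v)\ge c.
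\]
In particular $v>v_0$. Next, direct differentiation gives
$\{x(1-x)h(x)\}'=(\nu/2)(v_0-x)h(x)$, the identity behind Stein's method for
Beta laws \cite{GR}. Integrating it over $(v,1)$ yields
\[
v(1-v)h(v)=\frac\nu2\int_v^1(x-v_0)h(x)\,dx
\le\frac\nu2\sqrt{\operatorname{var}V}
=\sqrt{\frac{md}{2(\nu+2)}}\le\sqrt{\min(m,d)}.
\]
Dividing these two bounds proves \eqref{eq:lower}, because
\[
q(m,d)-1=\frac{d\,v}{m(1-v)}-1=\frac{v-v_0}{v_0(1-v)}\ge\frac{v-v_0}{v(1-v)}.
\]

In the other direction, if $m\asymp d\asymp n$, Chebyshev's inequality gives
$F_{m,d}=(\chi^2_m/m)/(\chi^2_d/d)=1+O_p(n^{-1/2})$. Thus
\begin{equation}\label{eq:upper}
q(m,d)-1=O(n^{-1/2})\qquad\text{if }m\asymp d\asymp n.
\end{equation}
Comparing the minimizer $m_n$ with $m=\lfloor\nu/2\rfloor$, we obtain
$c/\sqrt{\min(m_n,d_n)}\le\eta_n=O(n^{-1/2})$. Since $m_n,d_n\le n$, this
forces
\begin{equation}\label{eq:orders}
m_n\asymp d_n\asymp n,\qquad \eta_n\asymp n^{-1/2}.
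\end{equation}

All pairs now share the weight $w=\eta_n/(1+\eta_n)\asymp n^{-1/2}$, so
$BF^{PL}_{ij}=\max_{\cP}BF^{PL}_{lk}$. Use $\log(1-x)=-x+O(x^2)$ in
\eqref{eq:log}, note that $nw^2=O(1)$ and $n-1=\nu+G-2$, and then insert
\eqref{eq:U}:
\begin{equation}\label{eq:main}
2\log BF^{PL}_{lk}=w(\nu U_{lk}-m_n)+O(1)
=w\,d_n\,\frac{\lambda_{lk}}{\nu+\lambda_{lk}}+O_p(1).
\end{equation}
The last error is $O_p(1)$ because
$w\nu\sqrt{m_n+\lambda_{lk}}/(\nu+\lambda_{lk})\le w\sqrt\nu=O(1)$.

By \eqref{eq:orders}, the leading term in \eqref{eq:main} lies between two
positive constant multiples of $\min(\sqrt n,\lambda_{lk}/\sqrt n)$. Under
$H_0$ it is zero for every pair, which proves (a). It diverges when
$\lambda_{lk}/\sqrt n\to\infty$. This proves (b), since $\Phi\T\Phi=I_m$ gives
$\lambda_{lk}\ge n_{0,lk}\|\Phi\T\delta_{lk}\|_2^2/\|\Sigma\|_2$.
\end{proof}

\subsection{Consistency of $BF^{PR}$}

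The companion result \cite[Theorem 2]{ZX} is stated there without proof. It
follows from the same estimates.

\begin{theorem}\label{thm:PR}
Consider the model of Section~\ref{sec:test} under Assumptions 1 and 2.
\begin{enumerate}
\item Let $m$ and the $\tau_{lk}>0$ be fixed. Then
$\log BF^{PR}_{ij}\to-\infty$ under $H_0$, and $\log BF^{PR}_{ij}\to\infty$
under $H_1$.
\item Let $m$ and the $\tau_{lk}$ follow the paired prescription of
Section~\ref{sec:choice}, with $\beta<1/e$ (for instance, with $\alpha<1/4$).
\begin{enumerate}
\item Under $H_0$, $\log BF^{PR}_{ij}=O_p(1)$.
\item If $\|\Phi\T\delta_{lk}\|_2\to\infty$ for some pair and
$\|\Sigma\|_2=O(1)$, then $\log BF^{PR}_{ij}\to\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
In Part (2), \eqref{eq:orders} applied to each two-group problem gives
$m_{lk}\asymp n_l+n_k-m_{lk}-1\asymp n$. Hence $m_n\asymp d_{lk}\asymp n$ for
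all pairs, and $\eta_n\asymp n^{-1/2}$ by \eqref{eq:lower} and
\eqref{eq:upper}. In both parts, therefore, the estimates for a single pair in
the preceding proof remain valid, with $n_l+n_k$ and $d_{lk}$ in place of $n$
and $d$. This proves the statements under $H_0$.

Under the alternatives, the selected pair need not maximize $U_{lk}$. However,
$f_{ij}\ge f_{lk}$ and $d_{ij}\asymp d_{lk}$, so for a constant
$\kappa\in(0,1]$,
\begin{equation}\label{eq:odds}
\frac{U_{ij}}{1-U_{ij}}=\frac{mf_{ij}}{d_{ij}}
\ge\kappa\,\frac{U_{lk}}{1-U_{lk}}.
\end{equation}
This implies $U_{ij}\ge\kappa U_{lk}$, which suffices for the argument of
Part (1). In Part (2b) we have $\lambda_{lk}/n\to\infty$. So $U_{lk}\to1$ by
\eqref{eq:U}, and $U_{ij}\to1$ by \eqref{eq:odds}. The first equality in
\eqref{eq:main} now gives
$2\log BF^{PR}_{ij}=w\{d_{ij}+o_p(n)\}+O(1)\to\infty$.
\end{proof}

\noindent\textbf{Remarks.}
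\begin{enumerate}
\item In Theorem~\ref{thm:PL}(2), \eqref{eq:main} shows that
$\log BF^{PL}_{ij}\to\infty$ if and only if
$\max_{\cP}\lambda_{lk}/\sqrt n\to\infty$. When $\|\Sigma\|_2=O(1)$, it is
therefore enough that $n^{1/4}\|\Phi\T\delta_{lk}\|_2\to\infty$. The same scale
appears as a sufficient condition for the frequentist two-sample test in
\cite[Theorem 1(b)]{SLR}, where $m/n$ is assumed to have a limit in $(0,1)$.

\item The proof uses $\alpha<1/4$ only through $\beta<1/e$, and this range
cannot be enlarged. If $\beta\ge1/e$, then for $m=2$ and $d=\nu-2$,
\[
q(2,d)=\tfrac d2(\beta^{-2/d}-1)\le\tfrac d2(e^{2/d}-1)=1+O(1/n).
\]
So either $\eta_n\le0$, and \eqref{eq:choice} gives no admissible $\tau_{lk}$,
or $0<\eta_n=O(1/n)$, and \eqref{eq:log} stays bounded whatever the data.

\item For $\alpha<1/4$, Theorem~\ref{thm:PL} is unaffected if the endpoints
$m=1$ and $m=n-G$ are admitted in \eqref{eq:choice}. Their $F$ laws converge
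to those of $\chi^2_1$ and $1/\chi^2_1$, each of which exceeds $1$ with
probability greater than $0.31$. Their quantiles thus have limits above $1$,
and by \eqref{eq:upper} neither endpoint is a minimizer for large $n$.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

The consistency of the Bayes factors of Zoh and Xie does not require locating
the optimal projection dimension. The admissible dimensions are exactly those
for which the null Beta law is log-concave, and a tangent line then keeps
every critical value far enough above $1$. Minimality fixes the orders of the
dimension and the prior scale, and two moments of the chi-squared distribution
do the rest. Normality and the common covariance matrix enter only through
\eqref{eq:law}. The proof of Theorem~\ref{thm:PL} therefore applies to any
other sampling model in which \eqref{eq:U} can be verified.

\begin{thebibliography}{99}

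\bibitem{An} T.~W. Anderson, \emph{An Introduction to Multivariate Statistical
Analysis}, 3rd ed., Wiley, 2003.

\bibitem{AOW} I. Arab, P.~E. Oliveira, T. Wiklund, Convex transform order of
Beta distributions with some consequences, arXiv:2005.08204 (2020).

\bibitem{BS} Z. Bai, H. Saranadasa, Effect of high dimension: by an example of
a two sample problem, \emph{Statist. Sinica} 6 (1996) 311--329.

\bibitem{BMP} R.~E. Barlow, A.~W. Marshall, F. Proschan, Properties of
probability distributions with monotone hazard rate, \emph{Ann. Math.
Statist.} 34 (1963) 375--389.

\bibitem{CPPW} L.~S. Chen, D. Paul, R.~L. Prentice, P. Wang, A regularized
Hotelling's $T^2$ test for pathway analysis in proteomic studies,
\emph{J. Amer. Statist. Assoc.} 106 (2011) 1345--1360.

\bibitem{GR} L. Goldstein, G. Reinert, Stein's method for the Beta
distribution and the P\'olya--Eggenberger urn, \emph{J. Appl. Probab.} 50
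(2013) 1187--1205.

\bibitem{Gr} B. Gr\"unbaum, Partitions of mass-distributions and of convex
bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960) 1257--1261.

\bibitem{LJW} M.~E. Lopes, L.~J. Jacob, M.~J. Wainwright, A more powerful
two-sample test in high dimensions using random projection, arXiv:1108.2401
(2011).

\bibitem{LV} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and
sampling algorithms, \emph{Random Structures Algorithms} 30 (2007) 307--358.

\bibitem{Pi} I. Pinelis, Exact bounds on the distribution function of
isotropic log-concave distributions, arXiv:2610.10289 (2026).

\bibitem{SLR} R. Srivastava, P. Li, D. Ruppert, RAPTT: an exact two-sample
test in high dimensions using random projections, arXiv:1405.1792 (2014).

\bibitem{vZ} W.~R. van Zwet, \emph{Convex Transformations of Random
Variables}, Mathematisch Centrum, Amsterdam, 1964.

\bibitem{ZSCM} R.~S. Zoh, A. Sarkar, R.~J. Carroll, B.~K. Mallick, A powerful
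Bayesian test for equality of means in high dimensions, \emph{J. Amer.
Statist. Assoc.} 113 (2018) 1733--1741.

\bibitem{ZX} R.~S. Zoh, F. Xie, An approximate Bayes factor based high
dimensional MANOVA using random projections, arXiv:2201.01641 (2022).

\end{thebibliography}
\end{document}
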